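\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{The Fixed Budget Best Arm Identification Lower Bound\\ from H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{best arm identification} among $K$ arms with rewards in $[0,1]$ and a \emph{fixed budget} of $T$ pulls. Carpentier and Locatelli showed that every strategy fails, on some problem, with probability at least of order
$$\exp\Big(-\frac{T}{\log(K)H}\Big),$$
where $H$ is the sum of the inverse squared gaps of that problem. We give a short elementary proof. It multiplies the likelihood ratios of all the alternative problems, with exponents that give every pull the same bound, and applies H\"older's inequality once. It uses no concentration inequality and no Kullback--Leibler divergence, and it never counts the pulls of an arm. The resulting bound holds for every $T$ and has better constants.
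\end{abstract}

\noindent\textbf{Keywords:} Bandit Theory, Best Arm Identification, Fixed Budget Setting, Lower Bounds, H\"older's Inequality.

\section{Introduction}

In \emph{fixed budget best arm identification}, a learner draws $T$ samples adaptively from $K$ unknown distributions on $[0,1]$, and must then name one with the largest mean. The difficulty of a problem is measured by the sum $H$ of its inverse squared gaps. Up to constants in the exponent and polynomial factors in front, the strategies of \citet{abm} have error probability
$$\exp\Big(-\frac{T}{H}\Big)\qquad\text{or}\qquad\exp\Big(-\frac{T}{\log(K)H}\Big),$$
according to whether $H$ is known or not. \citet{cl} proved that the factor $\log(K)$ cannot be removed.

Their proof compares a reference problem with $K-1$ alternatives, each obtained by making one sub-optimal arm the best. It finds an arm that the strategy pulls too rarely, and shows that the strategy often fails on the corresponding alternative. The shortest later proofs that we know also pass through the expected numbers of pulls.

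In this paper we keep the same problems and remove the analysis of the pulls. We bound a weighted \emph{geometric mean} of the $K-1$ error probabilities. When the weights are proportional to the inverse squared gaps, each pull contributes at most the same factor to this bound, whichever arm is chosen, so the allocation plays no role. The lower bounds for known and for unknown $H$ both follow, because a maximum is at least a mean.

Section~\ref{sec:set} fixes the notation and Section~\ref{sec:lit} reviews earlier proofs. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:small} is a complement on very small complexities, which the original statement includes but its proof does not reach.

\section{Setting}\label{sec:set}

\paragraph{Learning setting}
Let $K\geq2$ and $T\geq1$ be integers. A bandit problem $\mathcal G$ consists of distributions $\nu_1,\dots,\nu_K$ on $[0,1]$, with means $\mu_1,\dots,\mu_K$. At each time $t\leq T$ the learner selects an arm $I_t$ and observes a fresh sample $X_t$ from $\nu_{I_t}$. It then recommends an arm $\hat k_T$. Each decision may depend on the past and may be randomized.

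All the problems we construct have Bernoulli arms. We write $\mathcal B(p)$ for the Bernoulli distribution of mean $p$, and $\nu(x)$ for the mass that $\nu$ puts on $x\in\{0,1\}$. The history $\omega=(I_1,X_1,\dots,I_T,X_T,\hat k_T)$ then takes finitely many values, and
\begin{equation}\label{eq:hist}
\PP_{\mathcal G}(\omega)=\pi(\omega)\prod_{t=1}^T\nu_{I_t}(X_t).
\end{equation}
Here $\pi(\omega)$ is the product of the conditional probabilities of the learner's decisions, and does not depend on $\mathcal G$.

\paragraph{Objective}
Let $\mu^*=\max_k\mu_k$, and let $\mathcal A^*(\mathcal G)$ be the set of arms with mean $\mu^*$. The learner seeks a small \emph{error probability}
$$e(\mathcal G)=\PP_{\mathcal G}\big(\hat k_T\notin\mathcal A^*(\mathcal G)\big).$$

\paragraph{Problem dependent complexity}
We set
$$H(\mathcal G)=\sum_{k\notin\mathcal A^*(\mathcal G)}\frac1{(\mu^*-\mu_k)^2},$$
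and write $\mathbb B_a$ for the set of $K$-armed problems with $H(\mathcal G)\leq a$.

\section{Literature review}\label{sec:lit}

Our proofs do not rely on any of the results recalled in this section.

\paragraph{Fixed budget setting}
The problem goes back to \citet{bms} and \citet{abm}. The following bounds show that adapting to $H$ costs a factor of order $\log(K)$ in the exponent.
\begin{itemize}
\item Upper bound: when the best arm is unique, the Successive Rejects strategy of \citet{abm} satisfies
$$e(\mathcal G)\leq\frac{K(K-1)}2\exp\Big(-\frac{T-K}{2\log(2K)H(\mathcal G)}\Big).$$
\item Lower bound: assume that
\begin{equation}\label{eq:budget}
T\geq a^2\log(6TK)/900.
\end{equation}
Theorem~1 of \citet{cl} states that every strategy satisfies
\begin{equation}\label{eq:cl}
\sup_{\mathcal G\in\mathbb B_a}e(\mathcal G)\geq\frac16\exp\Big(-\frac{120T}a\Big),
\end{equation}
and, when $a\geq11K^2$,
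$$\sup_{\mathcal G\in\mathbb B_a}\Big[e(\mathcal G)\exp\Big(\frac{400T}{\log(K)H(\mathcal G)}\Big)\Big]\geq\frac16.$$
\end{itemize}

\paragraph{Proofs of the lower bound}
The original proof controls empirical log-likelihood ratios by Hoeffding's inequality and a union bound, and the numbers of pulls by Markov's inequality. It then changes measure, and selects an alternative by the pigeonhole principle.

The simplest route we know replaces the concentration argument by the Kullback--Leibler method of \citet{kcg} and \citet{gms}. It is carried out for general complexities by \citet[Section~3]{degenne}, who recovers an asymptotic bound of \citet{kth}, and it underlies the results of \citet{goldberger}. \citet[Appendix~D.1]{lnj} give a self-contained proof of a Gaussian version of the lower bound, also in terms of expected numbers of pulls. Besides a computation for one sample, this route needs:
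\begin{itemize}
\item the chain rule, to express the divergence between two problems through expected numbers of pulls;
\item the data processing inequality and an estimate of the binary divergence, to pass to error probabilities;
\item a separate treatment of strategies that often fail on the reference problem, or a consistency assumption;
\item a pigeonhole argument, or an optimization over allocations, to select the alternative.
\end{itemize}
The Bretagnolle--Huber inequality can replace the two middle items in a proof of~\eqref{eq:cl}. However, it bounds the sum of two errors, whereas the $\log(K)$ bound compares each error with its own exponential rate.

In our proof the computation for one sample is multiplied over the $T$ rounds, and one application of H\"older's inequality follows. No allocation is introduced, no alternative is selected, and there are no cases.

\paragraph{Origin of the ingredients}
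The $K$ problems, the quantity $h^*$ and the linearly spaced gaps used below are those of \citet{cl}, and Section~\ref{ss:p1} is essentially their computation. Our weights are the proportions that appear in their first pigeonhole argument.

The quantity $\log\EE_1R$ of Section~\ref{ss:p2} is a multivariate R\'enyi divergence in the sense of \citet{mpst} and \citet{ffht}, and our use of H\"older's inequality is a form of its data processing property. For $K=2$ it is the classical second moment change of measure. Bounding R\'enyi quantities one round at a time is standard in adaptive channel discrimination, see \citet{hayashi}, and related multivariate divergences govern hypothesis exclusion, see \citet{mnw} and \citet{jmmw}. For fixed budget bandits, \citet{bals} considers tilted laws of pairs of problems, and notes that the pigeonhole step fails for them under adaptive sampling, since the tilted law changes with the alternative.

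Our contribution is to treat all the alternatives together, with the inverse squared gaps as H\"older exponents. We are not aware of an earlier proof along these lines.

\section{Main results}\label{sec:main}

We first give the bounds over the classes $\mathbb B_a$, and then the statement on $K$ explicit problems from which they follow.

\subsection{First formulation}

\begin{theorem}\label{thm:1}
Let $K\geq2$ and $T\geq1$, and consider any strategy. If $a\geq16(K-1)$, then
$$\sup_{\mathcal G\in\mathbb B_a}e(\mathcal G)\geq\frac13\exp\Big(-\frac{22T}a\Big).$$
If $a\geq11K^2$, then
$$\sup_{\mathcal G\in\mathbb B_a}\Big[e(\mathcal G)\exp\Big(\frac{66T}{\log(K)H(\mathcal G)}\Big)\Big]\geq\frac13.$$
\end{theorem}

This is Theorem~1 of \citet{cl}, with better constants and without the budget condition~\eqref{eq:budget}. The condition $a\geq16(K-1)$ is implicit there, as their reference problem has $K-1$ gaps of size at most $1/4$. Some condition on $a$ is necessary, since for $a<1$ no problem in $\mathbb B_a$ has a sub-optimal arm. We return to this point in Section~\ref{sec:small}.

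\subsection{Technical and stronger formulation}

Let $d_1=0$, let $d_2,\dots,d_K\in(0,1/4]$ be arbitrary, and set
$$\nu_k=\mathcal B(1/2-d_k),\qquad\nu_k'=\mathcal B(1/2+d_k).$$
In \emph{problem $i$}, for $1\leq i\leq K$, arm $i$ has distribution $\nu_i'$ and every other arm $k$ has distribution $\nu_k$. As $\nu_1'=\nu_1$, problem $i\geq2$ differs from problem $1$ only in arm $i$. We write $\PP_i$ and $\EE_i$ for probability and expectation in problem $i$. Its unique best arm is $i$, so its error probability and its complexity are
$$e_i=\PP_i(\hat k_T\neq i),\qquad H(i)=\sum_{k\neq i}\frac1{(d_i+d_k)^2}.$$
Comparing terms gives $H(i)\leq H(1)=\sum_{k\geq2}d_k^{-2}$. Finally, let
$$h^*=\sum_{i=2}^K\frac1{d_i^2H(i)},\qquad w_i=\frac1{d_i^2H(1)}\quad(2\leq i\leq K).$$
The weights $w_i$ are positive and sum to one.

\begin{theorem}\label{thm:2}
For every $T\geq1$ and every strategy,
\begin{equation}\label{eq:geo}
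\prod_{i=2}^Ke_i^{w_i}\geq(1-e_1)^2\exp\Big(-\frac{22T}{H(1)}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:max}
\max_{1\leq i\leq K}e_i\geq\frac13\exp\Big(-\frac{22T}{H(1)}\Big)
\qquad\text{and}\qquad
\max_{1\leq i\leq K}\Big[e_i\exp\Big(\frac{22T}{h^*H(i)}\Big)\Big]\geq\frac13.
\end{equation}
\end{theorem}

Theorem~2 of \citet{cl} is~\eqref{eq:max}, for the same problems, with $1/6$ in place of $1/3$, with $60$ in place of $22$, and with a further loss of $2\sqrt{T\log(6TK)}$ in each exponent. That theorem and its corollary therefore follow from Theorem~\ref{thm:2}.

\section{Proof of the theorems}\label{sec:proof}

We use H\"older's inequality in the form $\EE\prod_jY_j^{\theta_j}\leq\prod_j(\EE Y_j)^{\theta_j}$, for nonnegative random variables $Y_j$ and positive numbers $\theta_j$ that sum to one.

\subsection{Proof of Theorem~\ref{thm:2}}\label{ss:p2}

For $2\leq i\leq K$, let $L_i$ be the likelihood ratio of problem $i$ with respect to problem $1$. By~\eqref{eq:hist},
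$$L_i=\prod_{t:\,I_t=i}\frac{\nu_i'(X_t)}{\nu_i(X_t)}.\qquad\text{We set}\qquad R=\prod_{i=2}^KL_i^{-w_i}.$$

\paragraph{Step 1: The same bound for every pull}
The variable $R$ is a product of one factor per round. The factor of round $t$ is $1$ if $I_t=1$, and $(\nu_k(X_t)/\nu_k'(X_t))^{w_k}$ if $I_t=k\geq2$. Under $\PP_1$, given the past and $I_t=k\geq2$, its mean is
\begin{equation}\label{eq:pull}
\sum_x\nu_k(x)\Big(\frac{\nu_k(x)}{\nu_k'(x)}\Big)^{w_k}
\leq\Big(\sum_x\frac{\nu_k(x)^2}{\nu_k'(x)}\Big)^{w_k}
=\Big(1+\frac{16d_k^2}{1-4d_k^2}\Big)^{w_k}
\leq\exp(22d_k^2w_k)=\exp\Big(\frac{22}{H(1)}\Big),
\end{equation}
by concavity of $y\mapsto y^{w_k}$ and because $d_k\leq1/4$. This bound does not depend on the arm, so conditioning round by round gives
$$\EE_1R\leq\exp\Big(\frac{22T}{H(1)}\Big).$$

\paragraph{Step 2: H\"older's inequality}
Let $A=\{\hat k_T=1\}$. For $i\geq2$ we have $\EE_1[L_i\mathbf 1_A]=\PP_i(A)\leq e_i$. By the definition of $R$ and H\"older's inequality,
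$$1-e_1=\PP_1(A)=\EE_1\Big[R^{1/2}\prod_{i=2}^K(L_i\mathbf 1_A)^{w_i/2}\Big]\leq(\EE_1R)^{1/2}\prod_{i=2}^Ke_i^{w_i/2}.$$
Squaring and using Step~1 proves~\eqref{eq:geo}.

\paragraph{Step 3: Conclusion}
Let $b_1,\dots,b_K\geq0$ satisfy $\sum_{i\geq2}w_ib_i=22T/H(1)$, and let $m=\max_{1\leq i\leq K}e_i\exp(b_i)$. By~\eqref{eq:geo},
$$m\geq\prod_{i=2}^K\big(e_i\exp(b_i)\big)^{w_i}\geq(1-e_1)^2\geq1-2e_1\geq1-2m,$$
so $m\geq1/3$. The two bounds in~\eqref{eq:max} are the choices $b_i=22T/H(1)$ and $b_i=22T/(h^*H(i))$. The second is admissible because $\sum_{i\geq2}w_i/H(i)=h^*/H(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:1}}\label{ss:p1}

For the first bound, take $d_k=\sqrt{(K-1)/a}\leq1/4$ for all $k\geq2$. Then $H(i)\leq H(1)=a$, and the first part of~\eqref{eq:max} applies.

For the second, take $d_k=k/(4K)$ for $k\geq2$. All $K$ problems lie in $\mathbb B_a$, since $H(1)\leq16K^2(\pi^2/6-1)\leq11K^2$. The gaps of problem $i\geq2$ have the form $j/(4K)$ for distinct integers $j\geq i$. Hence
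$$d_i^2H(i)\leq1+i^2\sum_{j>i}\frac1{j^2}\leq1+i\leq3(i-1),
\qquad\text{and so}\qquad
h^*\geq\frac13\sum_{i=2}^K\frac1{i-1}\geq\frac{\log(K)}3.$$
The second part of~\eqref{eq:max} now gives the claim. \qed

\section{Small values of $a$}\label{sec:small}

Section~\ref{sec:proof} covers everything that the original proof establishes. Since~\eqref{eq:cl} is stated in \citet{cl} for all $a>0$, we also examine it below $16(K-1)$, using problems with several optimal arms.

\begin{proposition}
If $a\geq8$, then~\eqref{eq:cl} holds for every strategy and all $K\geq2$ and $T\geq1$ that satisfy~\eqref{eq:budget}. If $0<a<7.5$, it fails for some strategy and some such $K$ and $T$.
\end{proposition}

\begin{proof}
Let $a\geq8$ and $d=a^{-1/2}$. Let $\PP_0$ refer to the problem in which all arms are $\mathcal B(p)$, with $p$ chosen below. By~\eqref{eq:budget}, some arm $j$ satisfies
$$\PP_0(\hat k_T=j)\geq1/K\geq\exp(-900T/a^2).$$
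Obtain $\mathcal G$ by changing arm $j$ to $\mathcal B(p-d)$. Then $H(\mathcal G)=a$ and $e(\mathcal G)=\PP_{\mathcal G}(\hat k_T=j)$.

If $a\geq16$, take $p=(1+d)/2$, and let $L$ be the likelihood ratio of $\PP_{\mathcal G}$ with respect to $\PP_0$. Under $\PP_0$, a pull of arm $j$ multiplies $1/L$ by a factor of conditional mean $1+4d^2/(1-d^2)\leq\exp(5/a)$, and other pulls leave it unchanged. Thus $\EE_0[1/L]\leq\exp(5T/a)$, and the Cauchy--Schwarz inequality gives
$$e(\mathcal G)\geq\frac{\PP_0(\hat k_T=j)^2}{\EE_0[1/L]}\geq\exp\Big(-\Big(\frac{1800}a+5\Big)\frac Ta\Big)\geq\exp\Big(-\frac{120T}a\Big).$$

If $8\leq a<16$, take $p=1$. By~\eqref{eq:hist}, $\PP_{\mathcal G}(\omega)\geq(1-d)^T\PP_0(\omega)$ for every history $\omega$. In this range $-\log(1-d)\leq1/(\sqrt a-1)\leq6/a$, so
$$e(\mathcal G)\geq\exp\Big(-\Big(\frac{900}a+6\Big)\frac Ta\Big)\geq\exp\Big(-\frac{120T}a\Big).$$

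Finally, let $a<7.5$. Gaps are at most $1$, so a problem in $\mathbb B_a$ has at most $a$ sub-optimal arms. A uniformly random recommendation therefore errs with probability at most $a/K$. Take $T$ large and $K=\lfloor\exp(900T/a^2)/(6T)\rfloor$, so that~\eqref{eq:budget} holds. Since $900/a^2>120/a$, we have $a/K<\frac16\exp(-120T/a)$ once $T$ is large enough.
\end{proof}

We do not locate the exact threshold between $7.5$ and $8$, which depends on the constants chosen in~\eqref{eq:budget} and~\eqref{eq:cl}.

\section*{Conclusion}

Both lower bounds of \citet{cl} follow from the single inequality~\eqref{eq:geo}. For a strategy that succeeds on the reference problem, it says that the weighted average of the error exponents on the alternatives is at most of order $T/H(1)$. Exponents of order $T/H(i)$ on all the alternatives would make this average $h^*$ times larger, and $h^*$ can be of order $\log(K)$. This accounts for the price of not knowing the complexity, however the strategy spends its budget.

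\end{document}
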